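# Bias Robust Estimation of Multivariate Normal Scale in Growing Dimension

Claude

*Autonomous unpublished manuscript*

We study the estimation of the scale $(\det\Sigma)^{1/2p}$ of a $p$-variate normal distribution with unknown location and shape, from $n$ observations of which a fixed fraction $\varepsilon<1/2$ is arbitrary. We introduce *min-max determinant* estimates, an affine equivariant class which contains the Shorth. Whenever $p/n\to0$, one of them attains, up to a factor $1+o(1)$, the smallest maximum logarithmic bias that any estimate could have with an infinite sample. If the contaminating points may depend on the good ones, the condition $p/n\to0$ is also necessary: when $p/n\to\gamma$, the min-max bias is larger by a finite factor for $0<\gamma<1-2\varepsilon$ and is infinite for $\gamma>1-2\varepsilon$. The minimum volume ellipsoid, the usual multivariate form of the Shorth, misses the optimum by an unbounded factor when $p\ll n\ll p^{3/2}$. Finally, for $p\to\infty$, $n\ge p^{1+\kappa}$ and bounded $\|\Sigma\|$, we obtain the sharp bias constant for a class of smooth functionals of $\Sigma$ which includes smooth trace functionals.

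*Key words and phrases.* Bias robustness, generalized variance, nuisance parameters, Shorth, high dimension.

## 1. Introduction

Huber (1964) proved that the median has min-max asymptotic bias over an $\varepsilon$-contamination neighborhood of the normal location model. Its maximum bias is

$$t_\varepsilon=\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big).$$

Martin and Zamar (1993) treated the corresponding problem for scale, where location is a nuisance parameter. They showed that a rescaled shortest interval, close to the Shorth, is min-max among M-estimates of scale with general location. Its maximum bias is the same as if the location were known. They also examined, by uniform convergence and by simulation, how far this theory describes finite samples.

Two questions arise from that work. How large can the nuisance parameter be before it adds to the bias of scale? How large must the sample be for the asymptotic min-max bias to be attainable? We study them for multivariate scale, where location and shape together have $p(p+3)/2-1$ coordinates.

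**Assumption 0.** The nominal distribution is $N_p(\mu,\Sigma)$, with $\mu$ and the positive definite matrix $\Sigma$ unknown. The fraction $\varepsilon\in(0,1/2)$ is fixed. The dimension $p$ may depend on $n$, and limits are taken as $n\to\infty$.

The scale is $s_0=(\det\Sigma)^{1/2p}$. We work with

$$L=\log\det\Sigma=2p\log s_0,$$

which is twice the entropy, up to an additive constant. Contamination is modeled in two ways. In the first, the observations are independent with a common distribution in

$$\mathscr F_\varepsilon(\mu,\Sigma)=\{(1-\varepsilon)N_p(\mu,\Sigma)+\varepsilon H:\ H\text{ arbitrary}\}.\tag{1}$$

The second is the finite sample model of Donoho and Huber (1983). Let $k/n\to\varepsilon$ and $m=n-k$, and let $X=(X_1,\dots,X_m)$ be a sample of *good* points from $N_p(\mu,\Sigma)$. The data may be any element of

$$\mathscr N(X)=\{x\in(R^p)^n:\ \text{some }m\text{ of the entries of }x\text{ are }X_1,\dots,X_m\}.\tag{2}$$

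Huber's two-point argument gives a lower bound $b_p\sim t_\varepsilon\sqrt{2p}$ for the maximum bias in estimating $L$, whatever the sample size. Our main result is that this bound is attained in both models whenever $p/n\to0$, and that in model (2) it is attained only then. Thus the nuisance parameters can far outnumber the observations and still cost nothing to first order.

Without contamination, Cai, Liang and Zhou (2015) found the sharp minimax risk for $L$ when $p/n\to0$. Work on contaminated data has mostly concerned the whole matrix. Adrover (1998) found the min-max bias M-estimate of dispersion for known location. Chen, Gao and Ren (2018) obtained the optimal rate in operator norm, and Adrover and Ruiz (2025) studied the maximum bias of their estimate. For fixed $\varepsilon$, an operator norm bound only guarantees an error $O(p)$ for $L$. A Frobenius norm bound [Diakonikolas et al. (2019)] gives the right order $\sqrt p$, but it requires at least of order $p^2$ observations. Diakonikolas and Kane (2021) showed that this many are needed even for robust testing in that norm. Our method does not estimate $\Sigma$.

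Section 2 defines the estimates and gives a finite sample bound for them. Section 3 defines the maximum bias and derives $b_p$. Section 4 shows that $b_p$ is attained, and Section 5 gives the converse. Section 6 considers the minimum volume ellipsoid, and Section 7 treats other functionals of $\Sigma$. All proofs are collected in Section 8.

## 2. Min-max determinant estimates of scale

Let $p<h\le j\le n$. For a set $J$ of $h$ observations, let $S_J$ be their covariance matrix about their own mean, with divisor $h$. Put

$$D_J=\log\det S_J+c_h,\qquad c_h=p\log\frac h2-\sum_{l=1}^p\psi\Big(\frac{h-l}2\Big),$$

where $\psi$ is the digamma function and $\log0=-\infty$. For normal data, $D_J$ is the usual unbiased estimate of $L$. The *min-max determinant estimate* of $L$ is

$$M=\min_{|I|=j}\ \max_{J\subset I,\ |J|=h}D_J.\tag{3}$$

The associated scale estimate $\exp(M/2p)$ is affine equivariant. Two extreme cases are familiar.

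*The Shorth.* If $p=1$ and $h=2$, then $\exp(M/2)$ is a multiple of the length of the shortest interval containing $j$ observations.

*The minimum covariance determinant.* If $h=j$, then $M-c_h$ is the logarithm of the criterion of Rousseeuw (1985).

We shall take $p\ll h\ll n$. The reason is the following deterministic lemma. It shows that (3) can imitate an order statistic of quantities which are never observed.

**Lemma 1.** *Let $O\subset\{1,\dots,n\}$ have $m=n-k$ elements, and let $y_i$, $i\in O$, be real. Let $D_J$ be any extended real numbers, indexed by the $h$-subsets of $\{1,\dots,n\}$, such that*

$$\Big|D_J-h^{-1}\sum_{i\in J}y_i\Big|\le\delta\qquad\text{whenever }J\subset O.$$

*Write $y[i]$ for the mean of the order statistics of ranks $i-h+1,\dots,i$. If $k+h\le j\le m$, then the number (3) satisfies*

$$y[j-k]-\delta\le M\le y[j]+\delta .$$

In the scale problem the unobserved quantities are

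$$Y_i=L+R_i-p,\qquad R_i=(X_i-\mu)'\Sigma^{-1}(X_i-\mu)\sim\chi^2_p .$$

We write $\bar Y_J$ for their mean over $J$.

**Theorem 1.** *Suppose that $p\le(1-\theta)h$ for some $\theta\in(0,1)$, and that $h\le m$. Put*

$$\ell=2+\log(n/h),\qquad \delta=\theta^{-1}\big(8p\sqrt{\ell/h}+4\ell\big).$$

*For all $\mu$ and $\Sigma$, the following hold with probability at least $1-2e^{-h}$:*

(a) *$|D_J-\bar Y_J|\le\delta$ for every set $J$ of $h$ good points.*

(b) *If $k+h\le j\le m$, then $Y[j-k]-\delta\le M(x)\le Y[j]+\delta$ for every $x\in\mathscr N(X)$.*

The $Y_i$ have standard deviation $\sqrt{2p}$. Fitting the nuisance parameters lowers $\log\det S_J$ by about $p^2/2h$, which may be far larger. By part (a), however, this amount is nearly the same for all good subsets, so the single constant $c_h$ removes it.

Control of a statistic over all large subsets of the good data is a standard tool, called resilience by Steinhardt, Charikar and Valiant (2018). Here the subsets are small and the statistic varies greatly among them. Lemma 1 uses that variation to recover exact quantiles.

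## 3. Maximum bias

An estimate is any Borel function $T$ of the data. We require neither equivariance nor Fisher consistency. For models (1) and (2), respectively, define

$$B^\circ(T)=\inf\big\{b:\ P_F(|T-L|\le b)\ge3/4\ \text{ for all }\mu,\Sigma\text{ and }F\in\mathscr F_\varepsilon(\mu,\Sigma)\big\},$$

$$B(T)=\inf\Big\{b:\ P_{\mu,\Sigma}\Big(\sup_{x\in\mathscr N(X)}|T(x)-L|\le b\Big)\ge3/4\ \text{ for all }\mu,\Sigma\Big\}.$$

The supremum is universally measurable. Let $B_n^\circ$ and $B_n$ be the infima of these quantities over all estimates.

Let $G$ be the $\chi^2_p$ distribution function, and let $\tau=\varepsilon/(1-\varepsilon)$. Define $\Delta>0$ by

$$\max_{r>0}\,[G(r)-G(re^{-\Delta/p})]=\tau.\tag{4}$$

The left side is the total variation distance between $N(0,I_p)$ and $N(0,e^{\Delta/p}I_p)$. It increases strictly and continuously from 0 to 1, so $\Delta$ is well defined. The maximum occurs at the squared radius $r_+=\Delta/(1-e^{-\Delta/p})$, where the two densities cross. Put

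$$r_-=r_+e^{-\Delta/p},\qquad b_p=\Delta/2,\qquad \alpha=(1-\varepsilon)G(r_+)=\varepsilon+(1-\varepsilon)G(r_-).\tag{5}$$

**Lemma 2.** (a) *The families $\mathscr F_\varepsilon(0,I_p)$ and $\mathscr F_\varepsilon(0,e^{\Delta/p}I_p)$ intersect. Hence $B_n^\circ\ge b_p$ for all $n$.*

(b) *As $p\to\infty$, we have $b_p\sim t_\varepsilon\sqrt{2p}$, $r_\pm=p\pm b_p+O(1)$ and $\alpha\to1/2$.*

Part (a) is an instance of the classical bound of Huber (1964) and He and Simpson (1993). It makes no use of the nuisance parameters. If location and shape were known, the bound could be attained with the $\alpha$-quantile of the distances from the center.

## 4. Bias robust estimates

Let $M$ be given by (3), with $h=\lceil\sqrt{np}\,\rceil$ and any $j$ such that $j/n-\alpha\to0$. Define

$$T^*=M-\frac p2\log\frac{r_+r_-}{p^2}.$$

**Theorem 2.** *Suppose that Assumption 0 holds and that $p/n\to0$. Then, uniformly in $\mu$ and $\Sigma$,*

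$$\sup_{x\in\mathscr N(X)}|T^*(x)-L|\le b_p\,(1+o_P(1)).\tag{6}$$

*Moreover, each of $B(T^*)$, $B^\circ(T^*)$, $B_n$ and $B^\circ_n$ equals $b_p(1+o(1))$. Thus $T^*$ is asymptotically min-max among all estimates, in both contamination models.*

*One estimate for all $\varepsilon$.* If $p\to\infty$, Lemma 2(b) allows $j=\lceil n/2\rceil$ and shows that $T^*-M=O(1)$. The estimate $M$ then does not involve $\varepsilon$, and it is asymptotically min-max for every $\varepsilon\in(0,1/2)$, as the median is for location. Its maximum bias for $\log s_0$ is asymptotic to $t_\varepsilon/\sqrt{2p}$.

*Generalized bias.* Martin and Zamar (1993) allow different penalties for positive and negative bias. By Lemma 2(a), the asymptotic errors of an estimate cannot be confined to an interval shorter than $\Delta$. By (6), the errors of $T^*$ plus a suitable constant are asymptotically confined to any prescribed interval of that length. For fixed $p$, a multiple of $\exp(T^*/2p)$ is therefore min-max for each of their generalized bias functions.

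## 5. Finite sample relevance of the asymptotic bound

In model (2), the condition of Theorem 2 cannot be weakened.

**Theorem 3.** *Suppose that Assumption 0 holds.*

(a) *If $p/n\to\gamma\in(0,\infty)$, then*

$$\liminf\frac{B_n}{b_p}\ge\Big(1+\frac\gamma{1-\varepsilon}\Big)^{1/2}.$$

(b) *If $p/n\to\gamma<1-2\varepsilon$, then $\limsup B_n/b_p<\infty$.*

(c) *If $p>n-2k$, then $B_n=\infty$.*

*Consequently, $B_n/b_p\to1$ if and only if $p/n\to0$.*

The excess in (a) is not ordinary sampling error. For $\gamma<1$, uncontaminated data determine $L$ to within $O_P(1)$, whereas the excess is of order at least $\sqrt p$. It arises because, with the shape unknown, the other observations do not reveal exactly how far a given point lies from the center. The proof exploits this one observation at a time.

The threshold in (c) corresponds to the breakdown bound of Davies (1987) for affine equivariant dispersion estimates. Here no equivariance is assumed.

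We do not know the limit of $B_n/b_p$ for $0<\gamma\le1-2\varepsilon$. Nor do we know whether $p/n\to0$ is necessary in model (1). Contamination that depends on the good points can be strictly more harmful in high dimension; see Canonne et al. (2023).

## 6. Min-max determinants versus the minimum volume ellipsoid

The min-max estimate of Martin and Zamar (1993) is an S-estimate with a jump function. Its direct multivariate version is the minimum volume ellipsoid of Rousseeuw (1985). This leads to the statistic

$$V=\inf\big\{\log\det C:\ (x_i-t)'C^{-1}(x_i-t)\le p\text{ for at least }j\text{ indices }i\big\},$$

where $t$ ranges over $R^p$ and $C$ over the positive definite matrices.

**Theorem 4.** *Suppose that Assumption 0 holds, that $p/n\to0$ and $n/p^{3/2}\to0$, and that $j/n\to\beta\in(\varepsilon,1-\varepsilon)$. There is $c>0$ such that, for any constants $a_n$ and all large $n$,*

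$$\min\{B(V+a_n),\,B^\circ(V+a_n)\}\ge c\,p^2/n .$$

*In particular, the ratio of either maximum bias to $b_p$ tends to infinity.*

Minimizing a quantile of the distances over the nuisance parameter removes its effect in one dimension. In this range it no longer does, and no finite sample correction factor can repair it. The amount of overfitting depends on how many good points the ellipsoid must cover, and the contamination controls that number. In (3), every fit is made to exactly $h$ points.

Like $V$, the estimate $M$ is defined by a combinatorial search. We make no claim that it can be computed efficiently.

## 7. Other functionals of the covariance matrix

Lemma 1 is not tied to determinants. Let $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms.

**Assumption 1.** The function $\varphi=\varphi_p$ is infinitely differentiable on the symmetric $p\times p$ matrices. There are constants $C_r$, not depending on $p$, such that for all symmetric $S$ and $A$,

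$$\|\nabla\varphi(S)\|\le C_1,\qquad|\varphi^{(r)}(S)[A,\dots,A]|\le C_r\|A\|_F^2\|A\|^{r-2},\quad r\ge2.$$

This holds for $\varphi(S)=\operatorname{tr}f(S)$ when $f$ is smooth with compact support. Indeed, $\nabla\varphi(S)=f'(S)$. Duhamel's formula bounds the $r$th derivative of $\operatorname{tr}e^{isS}$ in the direction $A$ by $|s|^r\|A\|_F^2\|A\|^{r-2}$, and Fourier inversion gives the claim. The assumption is preserved by finite sums and by restriction of $S$ to a principal submatrix.

Put

$$\sigma^2(\Sigma)=2\operatorname{tr}\big[(\Sigma\nabla\varphi(\Sigma))^2\big].$$

This is the variance of the efficient influence function of $\varphi$ at the normal model.

**Theorem 5.** *Suppose that Assumptions 0 and 1 hold, that $p\to\infty$, and that $n\ge p^{1+\kappa}$ for some $\kappa>0$. Fix $C_0>0$.*

(a) *There is an estimate $T$ of the form (3), with suitable $D_J$ and not depending on $\varepsilon$, such that*

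$$\sup_{x\in\mathscr N(X)}|T(x)-\varphi(\Sigma)|\le t_\varepsilon\,\sigma(\Sigma)+o_P(\sqrt p),$$

*uniformly in $\mu$ and $\|\Sigma\|\le C_0$. The same bound holds for $|T-\varphi(\Sigma)|$ in model (1), uniformly in $H$ as well.*

(b) *Let $0<t<t_\varepsilon$, $\|\Sigma\|\le C_0$ and $\sigma^2(\Sigma)\ge p/C_0$. For large $p$ there are positive definite matrices $\Sigma_\pm$ such that $\|\Sigma_\pm-\Sigma\|\to0$, $\sigma(\Sigma_\pm)\sim\sigma(\Sigma)$ and*

$$\varphi(\Sigma_+)-\varphi(\Sigma_-)=2t\,\sigma(\Sigma)+O(1),$$

*while the total variation distance between $N(0,\Sigma_+)$ and $N(0,\Sigma_-)$ tends to a limit below $\tau$. Hence, in either model, no estimate can improve the constant $t_\varepsilon$ uniformly near $\Sigma$.*

For example, suppose that the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. Cutting off the logarithm outside a neighborhood of that set, we may apply the theorem to the mutual information between two blocks of coordinates. Here $\sigma^2$ is the sum of the squared canonical correlations $\rho_l$. When this sum is of order $p$, the local min-max bias is asymptotic to $t_\varepsilon(\sum\rho_l^2)^{1/2}$.

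The $D_J$ in Theorem 5 combine plug-in estimates based on several sample sizes. This way of reducing bias is taken from Jiao and Han (2020) and from Koltchinskii (2024), who treats trace functionals without contamination. Our expansion of the bias and our bound for the Taylor remainder follow his approach.

## 8. Proofs of lemmas and theorems

Standard facts on Wishart matrices can be found in Anderson (2003). For Gaussian matrices and Vapnik–Chervonenkis classes, see Vershynin (2018).

**Proof of Lemma 1.** Take for $I$ the $j$ elements of $O$ with the smallest $y_i$. Every $h$-subset of $I$ has mean at most $y[j]$, which gives the upper bound.

Any $I$ of size $j$ contains at least $j-k$ elements of $O$. The $h$ largest values among these have mean at least $y[j-k]$, which gives the lower bound. □

**Proof of Theorem 1.** We may take $\mu=0$ and $\Sigma=I_p$. Fix $J$ and consider the likelihood ratio statistic

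$$\Lambda=h(\bar Y_J-\log\det S_J).$$

By Bartlett's decomposition and the independence of the sample mean and covariance,

$$\Lambda=Q_0+\sum_{l=1}^p\,[Q_l-h-h\log(Q_l/h)].$$

Here $Q_0\sim\chi^2_{p(p+1)/2}$ and $Q_l\sim\chi^2_{h-l}$, $1\le l\le p$, are independent. We have $E\Lambda=hc_h$, so

$$\bar Y_J-D_J=(\Lambda-E\Lambda)/h.$$

Let $\lambda\le\theta/4$ and $u=1-2\lambda$. Then $u\ge1/2$, and $hu-l\ge\theta h/2$ for $1\le l\le p$. Up to an affine function of $u$, the cumulant generating function of the $l$th summand at $\lambda$ is

$$\log\Gamma\Big(\frac{hu-l}2\Big)-\frac{hu-l}2\log u.$$

Since $\psi'(y)\le y^{-1}+y^{-2}$, its second derivative in $u$ satisfies

$$\frac{h^2}4\psi'\Big(\frac{hu-l}2\Big)-\frac h{2u}-\frac l{2u^2}\le\frac{hl}{2u(hu-l)}+\frac{h^2}{(hu-l)^2}\le\frac{2l}\theta+\frac4{\theta^2}.$$

Its second derivative in $\lambda$ is therefore at most $24l/\theta^2$. The corresponding derivative for $Q_0$ is at most $8\sum_ll$. Adding these bounds and using $\sum_ll\le p^2$, we obtain

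$$\log Ee^{\lambda(\Lambda-E\Lambda)}\le16p^2\lambda^2/\theta^2,\qquad\lambda\le\theta/4.$$

Chernoff's bound with $|\lambda|=(\theta/4)\min(1,\sqrt z/p)$ now gives

$$P\{|\Lambda-E\Lambda|>(8p\sqrt z+4z)/\theta\}\le2e^{-z},\qquad z>0.$$

Take $z=h\ell$. There are at most $(en/h)^h=e^{h\ell-h}$ sets $J$, so (a) follows. Part (b) follows from (a) and Lemma 1. □

Since $\log y-1/y\le\psi(y)\le\log y$, we also have

$$0\le c_h=-\sum_{l=1}^p\log(1-l/h)+O\Big(\frac p{h-p}\Big).\tag{7}$$

Thus $c_h=O(p^2/h)$ when $p/h\to0$. If in addition $p\to\infty$, then $c_h\sim p^2/2h$.

**Proof of Lemma 2.** Let $f_0$ and $f_1$ be the two normal densities. By (4), $\int\max(f_0,f_1)=1+\tau=1/(1-\varepsilon)$. Hence $(1-\varepsilon)\max(f_0,f_1)$ is the density of a distribution in both families. Two events of probability at least $3/4$ under this distribution must intersect, so $2B^\circ(T)\ge\Delta$ for every $T$.

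As $p\to\infty$, the variable $\sqrt{p/2}\,\log(\chi_p^2/p)$ converges in distribution to $N(0,1)$. The left side of (4), evaluated at $2t\sqrt{2p}$, therefore tends to $2\Phi(t)-1$. Since $2\Phi(t_\varepsilon)-1=\tau$, monotonicity gives $b_p\sim t_\varepsilon\sqrt{2p}$. Expanding the formulas for $r_\pm$ gives $r_\pm=p\pm\Delta/2+O(\Delta^2/p)$. Finally, $\alpha\to(1-\varepsilon)\Phi(t_\varepsilon)=1/2$. □

Two more lemmas are used for Theorem 2. The first is a form of the exchange argument for D-optimal designs [see Fedorov (1972)].

**Lemma 3.** *Let $I$ be a set of at least $h>p$ points in general position, and let $J$ maximize $\det S_J$ among its $h$-subsets. Then every $x\in I\setminus J$ satisfies*

$$(x-\bar x_J)'S_J^{-1}(x-\bar x_J)\le p\,\frac{h+1}{h-p}.$$

**Proof.** Denote the left side by $v$. For a set $K$ of points, put $A_K=\sum_{y\in K}(1,y')'(1,y')$. If $|K|=h$, then $\det A_K=h^{p+1}\det S_K$.

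Now let $K=J\cup\{x\}$. By the Cauchy–Binet formula and the maximality of $J$,

$$(h-p)\det A_K=\sum_{y\in K}\det A_{K\setminus\{y\}}\le(h+1)\det A_J.$$

On the other hand, $\det A_K=[1+(1+v)/h]\det A_J$. Solving for $v$ gives the result. □

Let $d(x,x')$ be the number of positions in which two samples of size $m$ differ.

**Lemma 4.** *For each $n$, let $\Sigma_0,X^0,\Sigma_1,X^1$ be jointly distributed. Suppose that, given $\Sigma_a$, the sample $X^a$ consists of $m$ independent $N(0,\Sigma_a)$ vectors, for $a=0,1$. Let $L_a=\log\det\Sigma_a$. If*

$$\limsup Ed(X^0,X^1)/m<\tau\qquad\text{and}\qquad P(L_1-L_0\ge2v_n)\to1,$$

*then $B_n\ge v_n$ for all large $n$.*

**Proof.** Suppose that, along a subsequence, an estimate $T$ meets the condition defining $B(T)$ with some $b<v_n$. Let $\mathscr A_\Sigma$ be the set of samples $X$ for which $|T-\log\det\Sigma|\le b$ throughout $\mathscr N(X)$. It has probability at least $3/4$ under $N(0,\Sigma)^m$.

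For a product measure, the bounded differences inequality [McDiarmid (1989)] gives

$$P(\mathscr A)\,P\{d(X,\mathscr A)\ge u\}\le e^{-u^2/m}.$$

Hence $d(X^a,\mathscr A_{\Sigma_a})\le m^{2/3}$ with probability tending to one, for $a=0,1$. For measurability, first replace $\{(\Sigma,X):X\in\mathscr A_\Sigma\}$ by a $\sigma$-compact subset with the same probability under the law of $(\Sigma_a,X^a)$.

Since $k/m\to\tau$, Markov's inequality shows that $d(X^0,X^1)\le k-2m^{2/3}$ with probability bounded away from zero. For large $n$ there are therefore matrices with $L_1-L_0\ge2v_n$, and samples $x^a\in\mathscr A_{\Sigma_a}$ with $d(x^0,x^1)\le k$.

Append to $x^0$ the entries of $x^1$ that differ from it, and add arbitrary points to reach size $n$. The result belongs to $\mathscr N(x^0)\cap\mathscr N(x^1)$. Thus $L_1-L_0\le2b$, a contradiction. □

**Proof of Theorem 2.** By equivariance, take $\mu=0$ and $\Sigma=I_p$. Passing to subsequences, we may suppose that $p$ is either constant or tends to infinity. We may also suppose that either $p>n^{1/4}$ throughout or $p\le n^{1/4}$ throughout. Note that $h/n\to0$, that $p/h\to0$, and that $k+h\le j\le m$ for large $n$.

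If $G(\rho_n)-G(r_\pm)\to0$, then

$$\rho_n=r_\pm+o(\sqrt p),\qquad p\log(\rho_n/r_\pm)=o(\sqrt p).\tag{8}$$

For constant $p$ this holds by continuity. For $p\to\infty$ it follows from the central limit theorem and Lemma 2(b). By (5),

$$j/m-G(r_+)\to0,\qquad(j-k-h)/m-G(r_-)\to0.$$

Thus (8) holds in probability for the order statistics $R_{(j)}$ and $R_{(j-k-h+1)}$, with $r_+$ and $r_-$ respectively.

We claim that, uniformly over $x\in\mathscr N(X)$,

$$p\log(r_-/p)-o_P(\sqrt p)\le M(x)\le p\log(r_+/p)+o_P(\sqrt p).\tag{9}$$

*Case 1: $p>n^{1/4}$.* Apply Theorem 1 with $\theta=1/2$. Here $\ell=O(\log n)=o(\sqrt p)$, and

$$p\ell/h\le\sqrt{p/n}\,[2+\log\sqrt{n/p}\,]\to0.$$

So $\delta=o(\sqrt p)$. By (8), $M$ lies between $r_--p-o_P(\sqrt p)$ and $r_+-p+o_P(\sqrt p)$. Since $r_\pm-p=p\log(r_\pm/p)+O(1)$, this is (9).

*Case 2: $p\le n^{1/4}$.* Now $p^2/h\to0$, so $c_h\to0$ by (7). Let $I$ consist of the $j$ good points nearest the origin. For $J\subset I$ we have $\operatorname{tr}S_J\le R_{(j)}$, and hence $\log\det S_J\le p\log(R_{(j)}/p)$. This proves the upper bound in (9).

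For the lower bound, take any $I$ of size $j$ and apply Lemma 3 to its good points. We obtain a set $J\subset I$ and an ellipsoid containing at least $j-k-h$ good points. The ellipsoid has the volume of a ball of squared radius

$$\rho=p\,\frac{h+1}{h-p}(\det S_J)^{1/p}.$$

Centered balls have the greatest standard normal probability among sets of given volume. The ellipsoid therefore has probability at most $G(\rho)$.

Ellipsoids form a Vapnik–Chervonenkis class of dimension $O(p^2)$. Their empirical and true probabilities thus differ uniformly by $O_P(p/\sqrt m)=o_P(1)$. Hence $G(\rho)\ge G(r_-)-o_P(1)$, uniformly in $I$. Since $p\log[(h+1)/(h-p)]\to0$, the lower bound in (9) follows from (8).

Now $p\log(r_+/r_-)=2b_p$, and $b_p/\sqrt p$ is bounded away from zero. So (9) implies (6), and $B(T^*)\le b_p(1+o(1))$.

For model (1), take $k=\lceil\varepsilon n+n^{2/3}\rceil$. With probability tending to one, at least $n-k$ observations come from the normal component. Given the component labels, the first $n-k$ of them form a normal sample $X$, and the data belong to $\mathscr N(X)$. Since $T^*$ does not depend on $k$, (6) gives $B^\circ(T^*)\le b_p(1+o(1))$.

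Lemma 2(a) gives the matching lower bound for $B_n^\circ$. For $B_n$, fix $\eta\in(0,1)$ and take $\Sigma_0=I_p$ and $\Sigma_1=e^{(1-\eta)\Delta/p}I_p$. The total variation distance between the two normal laws is less than $\tau$ for each $p$. As $p\to\infty$ it tends to $2\Phi((1-\eta)t_\varepsilon)-1<\tau$. Couple the two samples maximally, entry by entry. Lemma 4 then gives $B_n\ge(1-\eta)b_p$ for large $n$. □

**Proof of Theorem 3.** (a) Fix $t$ with

$$0<t<t_\varepsilon\Big(1+\frac\gamma{1-\varepsilon}\Big)^{1/2},$$

and put $a=\exp(2t\sqrt{2/p})$. Let $W$ be a $p\times p$ standard Wishart matrix with $p$ degrees of freedom.

For $0\le i\le m$, define a law $P_i$ on samples of size $m$ as follows. Given $W$, the entries are independent, and the $l$th is $N(0,a_lW^{-1})$. Here $a_l=a$ for $l\le i$, and $a_l=1$ for $l>i$. Integrating out $W$, we find that $P_i$ has density proportional to

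$$\det\Big(I_p+\sum_{l=1}^mx_lx_l'/a_l\Big)^{-(p+m)/2}.$$

The entries other than the $i$th have the same joint law under $P_{i-1}$ and $P_i$. Given these entries, put $\Psi=I_p+\sum_{l\ne i}x_lx_l'/a_l$. The conditional density of $x_i$ is proportional to

$$(1+x_i'\Psi^{-1}x_i/a_i)^{-(p+m)/2},$$

where $a_i=1$ under $P_{i-1}$ and $a_i=a$ under $P_i$.

The ratio of these two conditional densities is monotone in $x_i'\Psi^{-1}x_i$. This statistic is distributed as $a_iU$, where $U=\chi^2_p/\chi^2_m$ with independent numerator and denominator. The total variation distance between the conditional laws is therefore

$$\tau_n=\sup_vP(v/a<U\le v),$$

whatever the other entries may be. After centering and division by $(2/p+2/m)^{1/2}$, the variable $\log U$ is asymptotically standard normal. Hence

$$\tau_n\to2\Phi\Big(t\Big(1+\frac\gamma{1-\varepsilon}\Big)^{-1/2}\Big)-1<\tau.$$

Start with $X^0\sim P_0$. At step $i=1,\dots,m$, keep all entries but the $i$th, and update that entry by a maximal coupling of the two conditional laws. After step $i$ the sample has law $P_i$. The final sample $X^1$ has law $P_m$, and $Ed(X^0,X^1)\le m\tau_n$.

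Draw $W_0$ from the conditional law of $W$ given $X^0$ in the construction of $P_0$. Draw $W_1$ in the same way from $X^1$ and $P_m$. Put $\Sigma_0=W_0^{-1}$ and $\Sigma_1=aW_1^{-1}$. Each matrix and its sample then have the joint law required in Lemma 4.

Both $W_0$ and $W_1$ are distributed as $W$, and

$$\operatorname{Var}(\log\det W)=\sum_{l=1}^p\psi'(l/2)=O(\log p).$$

Therefore

$$L_1-L_0=p\log a+O_P(\sqrt{\log p})=2t\sqrt{2p}\,(1+o_P(1)).$$

Lemma 4 gives $\liminf B_n/\sqrt{2p}\ge t$, and (a) follows from Lemma 2(b).

(b) Suppose that $h\le m$, that $h/n$ is bounded away from zero, and that $p\le(1-\theta)h$ for a fixed $\theta>0$. Then $\delta=O(\sqrt p)$ in Theorem 1. By the Cauchy–Schwarz inequality, every set $J$ of $h$ good points satisfies

$$|\bar Y_J-L|^2\le h^{-1}\sum_{i=1}^m(R_i-p)^2=O_P(p).$$

Hence, with the maximum taken over these sets,

$$\max_J|D_J-L|=O_P(\sqrt p).\tag{10}$$

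Take $h=n-2k$ and $j=m$ in (3). One admissible $I$ consists of good points only, and every admissible $I$ contains $h$ good points. So $|M-L|$ is bounded by the left side of (10), throughout $\mathscr N(X)$. The law of that quantity does not depend on $(\mu,\Sigma)$, which proves (b).

(c) Put $g=m-k$, so that $g\le p-1$. If $g\le0$, any two samples have intersecting neighborhoods and the claim is immediate. Otherwise, let $u$ be uniform on the unit sphere and put $\Sigma_\lambda=I_p-(1-\lambda)uu'$, for $0<\lambda<1$. Then $\log\det\Sigma_\lambda=\log\lambda$.

Given $u$, draw a sample from $N(0,\Sigma_\lambda)$. The Gram matrix of its first $g$ entries is distributed as $W+\lambda\xi\xi'$. Here $W$ is a $g\times g$ standard Wishart matrix with $p-1$ degrees of freedom, and $\xi\sim N(0,I_g)$ is independent of it. Because $g\le p-1$, the matrix $W$ has a density. By continuity of translation in $L^1$, the law of the Gram matrix converges in total variation as $\lambda\to0$.

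The joint law of these $g$ entries is orthogonally invariant. Their conditional law given the Gram matrix therefore does not depend on $\lambda$. It follows that, for all small $\lambda$, the samples for $\lambda$ and $\lambda^2$ can be coupled so that their first $g$ entries agree with probability greater than $1/2$. When they agree, the two neighborhoods (2) intersect.

Suppose that an estimate meets the condition defining $B(T)$ with a finite $b$. Its error is then at most $b$ on both neighborhoods with probability at least $1/2$. Hence $|\log\lambda|\le2b$ for all small $\lambda$, which is impossible.

The last assertion of the theorem follows from Theorem 2 and from (a) and (c), applied along subsequences. □

**Proof of Theorem 4.** Take $\mu=0$ and $\Sigma=I_p$, so that $L=0$. We compare two contaminations. In model (1) we condition on the component labels, which reduces the argument to a number $k$ of contaminating points with $k/n\to\varepsilon$.

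First place all contaminating points at a single point $y$. For large $n$ we have $j\ge k+p+1$, so an ellipsoid covering $j$ observations covers $p+1$ good points. If it also covers $y$, its volume tends to infinity with $|y|$. If it does not, it covers a set $J$ of $j$ good points. In that case $\operatorname{tr}(C^{-1}S_J)\le p$, and so $\log\det C\ge\log\det S_J$.

Choose $|y|$ large enough, depending on $n$. By (10) there is a constant $K_1$ such that, with probability at least $0.9$,

$$V\ge-c_j-K_1\sqrt p.\tag{11}$$

Next place all contaminating points at the origin. Let $J$ consist of the first $g=\lceil(\beta-\varepsilon/2)n\rceil$ good points. For $i\in J$, the squared distance $(X_i-\bar X_J)'S_J^{-1}(X_i-\bar X_J)$ is distributed as

$$(g-1)\,\mathrm{Beta}\big(p/2,(g-p-1)/2\big).$$

It has mean $p$ and variance at most $2p$. By the Chebyshev and Markov inequalities, there is a constant $K_2$ such that, with probability at least $0.99$, at most $\varepsilon n/4$ of these distances exceed $p+K_2\sqrt p$. The squared distance of the origin has mean $p/(g-p-2)$, which tends to zero.

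With probability at least $0.98$ for large $n$, the ellipsoid with $t=\bar X_J$ and $C=(1+K_2/\sqrt p)S_J$ therefore covers at least $g-\varepsilon n/4+k\ge j$ observations. By (10) there is a constant $K_3$ such that, with probability at least $0.9$,

$$V\le-c_g+K_3\sqrt p.\tag{12}$$

By (11) and (12), either maximum bias of $V+a_n$ is at least $(c_g-c_j)/2-O(\sqrt p)$. Finally, (7) gives

$$c_g-c_j\sim\frac{p^2}{2n}\Big(\frac1{\beta-\varepsilon/2}-\frac1\beta\Big),$$

and $\sqrt p=o(p^2/n)$. □

**Proof of Theorem 5.** (a) Fix an integer $q\ge2+2/\kappa$. Put

$$N=\lfloor n/(q\log p)\rfloor,\qquad h=qN+1,\qquad j=\lceil n/2\rceil.$$

Then $h/n\to0$ and $p/N=O(p^{-\kappa}\log p)$. Let $w_1,\dots,w_q$ solve the Vandermonde system

$$\sum_lw_l=1,\qquad\sum_lw_ll^{-r}=0,\quad1\le r<q.$$

For a set $K$ of observations, let $\hat S_K$ be their covariance matrix with divisor $|K|-1$. Define $T$ by (3), with

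$$D_J=\sum_{l=1}^qw_l\operatorname{ave}\{\varphi(\hat S_K):K\subset J,\ |K|=lN+1\}.$$

Put $\Gamma=\nabla\varphi(\Sigma)$ and, for this proof, let

$$Y_i=\varphi(\Sigma)+(X_i-\mu)'\Gamma(X_i-\mu)-\operatorname{tr}(\Gamma\Sigma).$$

We shall show that

$$\max_J|D_J-\bar Y_J|=o_P(\sqrt p),\tag{13}$$

where the maximum is over sets of $h$ good points. All constants below are uniform in $\mu$ and $\|\Sigma\|\le C_0$.

Fix $l$ and put $\nu=lN$. For a set $K$ of $\nu+1$ good points, write

$$U_K=\hat S_K-\Sigma,\qquad\varphi(\hat S_K)=\varphi(\Sigma)+\operatorname{tr}(\Gamma U_K)+\zeta_K.$$

*The linear term.* Let $s^2=\|\sum_{i\le m}(X_i-\mu)(X_i-\mu)'\|$, which is $O_P(n)$. The difference $\varphi(\Sigma)+\operatorname{tr}(\Gamma U_K)-\bar Y_K$ equals

$$\frac1{\nu(\nu+1)}\sum_{i\in K}(X_i-\mu)'\Gamma(X_i-\mu)-\frac{\nu+1}\nu(\bar X_K-\mu)'\Gamma(\bar X_K-\mu).$$

Its absolute value is at most $C_1s^2(p/\nu^2+1/\nu)=O_P(\log p)$, uniformly in $K$.

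*The mean of the remainder.* The matrix $U_K$ is distributed as the average of $\nu$ independent, identically distributed centered matrices. For $2\le r<q$, expand $E\varphi^{(r)}(\Sigma)[U_K,\dots,U_K]$ by multilinearity. Terms in which some summand occurs exactly once vanish. What remains is a polynomial in $1/\nu$ of degree less than $r$, with no constant term and with coefficients not depending on $\nu$. The weights $w_l$ cancel these polynomials.

The Taylor remainder of order $q$ has absolute mean at most

$$Cp\,E\|U_K\|^q\le Cp\,(p/\nu)^{q/2}=o(1).$$

Writing $e_l=E\zeta_K$, we conclude that $\sum_lw_le_l=o(1)$.

*The fluctuation of the remainder.* We use the Maurey–Pisier inequality [Pisier (1986)]. For a locally Lipschitz, integrable function $f$ of a standard normal vector and for $r\ge2$,

$$\|f-Ef\|_{L^r}\le C\sqrt r\,\big\||\nabla f|\big\|_{L^r},\tag{14}$$

where $C$ is universal.

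Represent $\hat S_K$ as $\Sigma^{1/2}Z'Z\Sigma^{1/2}/\nu$, where $Z$ is a $\nu\times p$ standard normal matrix. The derivative of this map has norm at most $2C_0\|Z\|/\nu$ with respect to Frobenius norms. Put $z=\log p$ and $r=z\nu$. We have $E\|Z\|\le\sqrt\nu+\sqrt p$ and $E\|U_K\|_F\le Cp/\sqrt\nu$. Two applications of (14) give

$$\big\|\,\|Z\|\,\big\|_{L^{2r}}\le C\sqrt{z\nu},\qquad\big\|\,\|U_K\|_F\big\|_{L^{2r}}\le C(p/\sqrt\nu+z).$$

By Assumption 1, $\|\nabla\varphi(\hat S_K)-\Gamma\|_F\le C_2\|U_K\|_F$. The gradient of $\zeta_K$ with respect to $Z$ therefore has norm at most $C\|U_K\|_F\|Z\|/\nu$. A third application of (14), with the Cauchy–Schwarz inequality, gives

$$\|\zeta_K-e_l\|_{L^r}\le Cz(p/\sqrt\nu+z)=o(\sqrt p).$$

By Markov's inequality, $|\zeta_K-e_l|$ exceeds $e$ times this bound with probability at most $e^{-\nu\log p}$. The number of sets $K$ is at most $(en/\nu)^{\nu+1}=\exp[O(\nu\log\log p)]$. Hence $\max_K|\zeta_K-e_l|=o_P(\sqrt p)$.

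For each $l$, the average of $\bar Y_K$ over $K\subset J$ is $\bar Y_J$. The three bounds together prove (13).

By Lemma 1, uniformly over $\mathscr N(X)$,

$$Y_{(j-k-h+1)}-o_P(\sqrt p)\le T\le Y_{(j)}+o_P(\sqrt p).$$

The two ranks, divided by $m$, tend to $\Phi(-t_\varepsilon)$ and $\Phi(t_\varepsilon)$. The variable $Y_i-\varphi(\Sigma)$ is a linear combination of $p$ independent centered $\chi_1^2$ variables with bounded coefficients, and its variance is $\sigma^2(\Sigma)$.

Along any sequence of parameters for which $\sigma^2(\Sigma)/p\to v$, the variable $(Y_i-\varphi(\Sigma))/\sqrt p$ therefore converges in distribution to $N(0,v)$, where $v=0$ is allowed. The two order statistics thus equal $\varphi(\Sigma)\mp t_\varepsilon\sigma(\Sigma)+o_P(\sqrt p)$. Since $\sigma^2(\Sigma)/p$ is bounded, this holds uniformly. Model (1) is handled as in the proof of Theorem 2.

(b) Put

$$A=\frac{2t}{\sigma(\Sigma)}\,\Sigma^{1/2}\Gamma\Sigma^{1/2},\qquad\Sigma_\pm=\Sigma^{1/2}(I_p\pm A)\Sigma^{1/2}.$$

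Then $\|A\|_F^2=2t^2$ and $\|A\|=O(p^{-1/2})$. Assumption 1 gives

$$\varphi(\Sigma_\pm)=\varphi(\Sigma)\pm t\sigma(\Sigma)+O(1),\qquad\sigma^2(\Sigma_\pm)=\sigma^2(\Sigma)+O(\sqrt p).$$

Standardize by $\Sigma$ and diagonalize $A$. The log-likelihood ratio of $N(0,\Sigma_+)$ to $N(0,\Sigma_-)$ becomes a sum of $p$ independent terms. By Lyapunov's theorem it converges in distribution to $N(\pm2t^2,4t^2)$ under $\Sigma_\pm$. The total variation distance therefore tends to $2\Phi(t)-1<\tau$.

Consequently the two families (1) intersect for large $p$. In model (2), an entrywise maximal coupling gives samples that differ in at most $k$ positions with probability tending to one, and their neighborhoods then intersect. In either model, a bound of the form in (a) with constant $t'$, valid at both $\Sigma_+$ and $\Sigma_-$, forces $t'\ge t$. Since $t<t_\varepsilon$ was arbitrary, the proof is complete. □
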